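\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\lin}{\operatorname{lin}}
\newcommand{\PG}{P_{G\mathcal O}}
\newcommand{\RG}{R_{G\mathcal O}}

\title{Box-Total Dual Integrality of Stable Matchings\\ Beyond Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbato and Lancini proved that Rothblum's system for the stable matchings of a bipartite graph is box-totally dual integral (box-TDI). We prove that, for every simple graph with strict preferences, this system is box-totally dual half-integral, and that it is box-TDI whenever it defines an integral polytope. Both statements remain true when bounds are placed on arbitrary intervals of the preference lists. We then consider the convex hull of the stable matchings. It can be box-TDI only if the edges used by stable matchings form a bipartite graph. Deciding whether it is box-TDI is coNP-complete for graphs that become bipartite after the deletion of one edge. Finally, a $5$-connected graph of average degree at least $1500$ has a box-TDI stable matching polytope for all preferences if and only if it is bipartite. Here connectivity five cannot be lowered to four.
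\end{abstract}

\section{Introduction}

Suppose that each vertex of a graph strictly ranks its incident edges. A matching is stable if each edge outside it has an endpoint that is matched by a better edge. Gale and Shapley~\cite{GS} showed that stable matchings always exist in bipartite graphs, and Irving~\cite{Irving} decided their existence in general graphs in polynomial time. In the bipartite case, their convex hull was described by Vande Vate~\cite{VV} and Rothblum~\cite{Rothblum}. In general graphs, Rothblum's system is only a relaxation. Its structure was studied by Abeledo and Rothblum~\cite{AR} and by Teo and Sethuraman~\cite{TS}, while Feder~\cite{Feder} showed that optimizing over the stable matchings is NP-hard.

We are interested in the dual integrality of these systems and polytopes. Kir\'aly and Pap~\cite{KP} proved that Rothblum's system is totally dual integral (TDI) for bipartite graphs. For general graphs, Chen, Ding, Hu, and Zang~\cite{CDHZ} proved that it is totally dual half-integral, and that it is TDI exactly when it defines an integral polytope. Xiao~\cite{Xiao} recently characterized the multigraph instances that are TDI on every subgraph, and showed that recognizing them is coNP-complete. These results do not allow bounds on the variables. A system that stays TDI under all such bounds is box-TDI, and so is the polyhedron it defines. Recognizing box-TDI systems and polyhedra is hard in general~\cite{DFZ,CGLPW}; for matching and perfect matching polytopes, see~\cite{DTZ,GLP}. The work closest to ours is that of Barbato and Lancini~\cite{BL}, who proved that the stable matching polytope and Rothblum's system are box-TDI for bipartite graphs. They left open which graphs, and which preference systems on a given graph, have a box-TDI stable matching polytope.

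\paragraph{Contributions.}
All our results concern simple graphs with strict preferences. We first extend the theorem of~\cite{BL} to every instance on which Rothblum's system could be box-TDI: the system is box-TDI if and only if it defines an integral polytope (Corollary~\ref{cor:equiv}). On all instances, it is box-totally dual half-integral (Theorem~\ref{thm:system}). This also strengthens the two results of~\cite{CDHZ} quoted above. We allow bounds on the sum over any interval of a preference list, which goes beyond box-TDIness already for bipartite graphs. The proof uses neither rotations nor the theorem of Kir\'aly and Pap.

We then turn to the questions of~\cite{BL} on the stable matching polytope. If it is box-TDI, then the edges used by stable matchings form a bipartite graph (Theorem~\ref{thm:necessary}). It is box-TDI if deleting one vertex makes the graph bipartite and every vertex has at most two stable partners (Theorem~\ref{thm:two}). When just two vertices may have three stable partners, recognition is coNP-complete, even for a bipartite graph plus one edge (Theorem~\ref{thm:hard}). Hence the preference systems in question have no good characterization unless $\mathrm{NP}=\mathrm{coNP}$. We settle the question about graphs for $5$-connected graphs of average degree at least $1500$: only the bipartite ones have a box-TDI polytope for all preferences (Theorem~\ref{thm:dense}). This fails for $4$-connected graphs, however large their average degree (Proposition~\ref{prp:four}).

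We work with partial sums along the preference lists. The idea that stability becomes a system of two-variable constraints in these coordinates comes from~\cite{Feder,GI,TS}.

\section{Preliminaries and notation}

\subsection*{Stable matchings}
Throughout, $G=(V,E)$ is a finite simple graph and $\delta(v)$ is the set of edges at $v$. In a \emph{preference system} $(G,\mathcal O)$, each set $\delta(v)$ has a strict total order $<_v$, in which better edges come first. An edge $f$ \emph{dominates} $e$ if $f\le_v e$ at a common endpoint $v$, and $\varphi(e)$ is the set of such edges $f$. A matching is \emph{stable} if it meets every set $\varphi(e)$. An edge is \emph{stable} if it lies in a stable matching. The \emph{stable matching polytope} $\PG$ is the convex hull of the stable matchings, which we identify with their incidence vectors. These are the integer solutions of \emph{Rothblum's system}
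\begin{equation}\label{sys:rothblum}
\left\{\begin{array}{ll}
 x(\delta(v))\le 1 & (v\in V),\\
 x(\varphi(e))\ge 1 & (e\in E),\\
 x_e\ge 0 & (e\in E).
\end{array}\right.
\end{equation}
The polytope $\RG$ defined by~\eqref{sys:rothblum} is never empty~\cite{AR}, and it equals $\PG$ if $G$ is bipartite~\cite{Rothblum}.

An \emph{interval} is a set of consecutive edges in some order $<_v$. A \emph{threshold at $v$} is a linear function $x\mapsto x(J)$, where $J$ is a possibly empty initial segment of $\delta(v)$. For $e\in\delta(v)$, let $t^-_{v,e}$ and $t^+_{v,e}$ be the thresholds of $\{f:f<_v e\}$ and $\{f:f\le_v e\}$. For $e=uv$,
\begin{equation}\label{eq:thresholds}
x_e=t^+_{v,e}(x)-t^-_{v,e}(x),\qquad
x(\varphi(e))=t^+_{u,e}(x)+t^-_{v,e}(x)=t^-_{u,e}(x)+t^+_{v,e}(x).
\end{equation}
Let $E^+$ be the set of edges that are positive at some point of $\RG$.

\begin{lemma}[Abeledo and Rothblum~\cite{AR}]\label{lem:tight}
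If $e=uv\in E^+$, then $x(\varphi(e))=x(\delta(u))=x(\delta(v))=1$ for every $x\in\RG$.
\end{lemma}
\begin{proof}
It suffices to consider $x$ in the relative interior of $\RG$, where $x_e>0$. The claim follows because equality must hold throughout
\[
x(E)\le\sum_{f\in E}x_f\,x(\varphi(f))=\frac12\sum_{w\in V}x(\delta(w))^2\le\frac12\sum_{w\in V}x(\delta(w))=x(E).\qedhere
\]
\end{proof}

In particular, a vertex with a stable edge is covered by every stable matching. Call a threshold \emph{free} if it is not constant on $\PG$. Thus a threshold at $v$ is free exactly when its segment contains the best stable edge of $v$ but not the worst one.

\subsection*{Box-total dual integrality}
A rational system is \emph{TDI} (respectively, \emph{totally dual half-integral}) if every integer objective with a finite optimum has an integer (respectively, half-integer) optimal dual solution. The prefix \emph{box} means that the property holds after adding any rational lower and upper bounds on any of the variables. A polyhedron is \emph{box-TDI} if some box-TDI system defines it; this includes the empty polyhedron.

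A linear space is \emph{regular} if it is the column space of a totally unimodular matrix. We write $\lin(F)$ for the direction space of the affine hull of $F$.

\begin{theorem}[Chervet, Grappe, and Robert~\cite{CGR}]\label{thm:CGR}
A rational polyhedron is box-TDI if and only if $\lin(F)$ is regular for each of its nonempty faces $F$.
\end{theorem}

Hence box-TDIness passes to faces. It is also unaffected by duplicating a coordinate, replacing a coordinate $y$ by $1-y$, or adding a constant coordinate. A polytope obtained from $Q$ by these operations is a \emph{copy} of $Q$.

A \emph{tension space} is the set of all vectors $(\pi_{i_k}-\pi_{j_k})_k$, where the pairs $(i_k,j_k)$ are fixed and the real \emph{potentials} $\pi_i$ are subject only to some equations $\pi_i=\pi_j$. The next two propositions are classical; see~\cite{Schrijver,Tutte}.

\begin{proposition}\label{prp:regular}
Every tension space is regular. In a regular space, every nonzero vector of inclusionwise minimal support is a multiple of a $\{0,\pm1\}$-vector.
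\end{proposition}

\begin{proposition}\label{prp:half}
Let $B$ be a $\{0,\pm1\}$-matrix with at most two nonzero entries per column, and let $w$ be an integer vector such that $B\lambda=w$, $\lambda\ge0$ is feasible. Then there is a half-integer solution. There is an integer solution if, after negating some rows, no column has two equal nonzero entries.
\end{proposition}
\begin{proof}
In the second case, $B$ is totally unimodular. In general, form a digraph whose nodes are $0$ and the signed unit vectors $\pm\varepsilon_i$. Write each column as a difference $p-q$ of nodes, and give it the arcs $(q,p)$ and $(-p,-q)$. Prescribe net inflow $\pm w_i$ at $\pm\varepsilon_i$ and net inflow zero at $0$. Putting each entry of $\lambda$ on both of its arcs gives a feasible nonnegative flow, so an integer one exists. Averaging it over each pair of arcs gives a half-integer solution.
\end{proof}

\section{Box-TDIness of Rothblum's system}

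The \emph{core} of $(G,\mathcal O)$ is the subgraph formed by the edges $e$ such that, at each endpoint $v$ of $e$, there are $f,g\in E^+\cap\delta(v)$ with $f\le_v e\le_v g$. It can be computed in polynomial time by linear programming. Single edges are intervals, so the following theorem covers all box constraints.

\begin{theorem}\label{thm:system}
Let $(G,\mathcal O)$ be a preference system. Add to~\eqref{sys:rothblum} any rational lower and upper bounds on sums $x(I)$ over intervals $I$. The resulting system is totally dual half-integral. If the core is bipartite, it is TDI.
\end{theorem}
\begin{proof}
Let $\mathbb D=\mathbb Z$ if the core is bipartite, and $\mathbb D=\frac12\mathbb Z$ otherwise. Write the system as $Ax\le b$. Let $w$ be an integer objective, maximized at $x^*$, and call a row \emph{tight} if it holds with equality at $x^*$. By duality, $w$ is a nonnegative combination of tight rows. We must find such a combination with coefficients in $\mathbb D$.

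Call a row of~\eqref{sys:rothblum} \emph{implicit} if it holds with equality on all of $\RG$. By duality, the negative of each implicit row is a nonnegative rational combination of implicit rows. Summing and scaling these relations gives a combination of all implicit rows, with positive integer coefficients, that equals zero. Since we can add a large multiple of it, we may allow negative coefficients on implicit rows; a similar adjustment is used in~\cite{CDHZ,Xiao}. The row $-x_e\le0$ is implicit for $e\notin E^+$, and can correct any discrepancy in coordinate $e$. We therefore restrict $w$ and all rows to $E^+$.

Let $T$ be the set of pairs $(v,J)$, where $J$ is a nonempty initial segment of $\delta(v)\cap E^+$. Define $\Psi:\mathbb R^T\to\mathbb R^{E^+}$ by sending the unit vector of $(v,J)$ to $\chi^J$. For an initial segment $J$ of $\delta(v)$, let $\varepsilon_{v,J}$ be the unit vector of $(v,J\cap E^+)$, or zero if $J\cap E^+=\emptyset$. Write $\varepsilon^\pm_{v,e}$ for these vectors when $J$ is the segment of $t^\pm_{v,e}$. For each edge $uv$, in either order, set
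\[
g_{u,v}=\varepsilon^+_{u,uv}+\varepsilon^-_{v,uv}.
\]
The vectors $\varepsilon^+_{v,e}-\varepsilon^-_{v,e}$, for $e\in E^+$ and $v\in e$, form a basis of $\mathbb R^T$, and $\Psi$ maps each to the corresponding $\chi^{\{e\}}$. Hence $w=\Psi\hat w$ for an integer vector $\hat w$, and $\ker\Psi$ is spanned by the vectors $g_{u,v}-g_{v,u}$ with $uv\in E^+$.

Choose a preimage of each row under $\Psi$ as follows. For the stability row of $uv$, take $-g_{u,v}$. Every other row bounds the sum over an interval, and we take a vector $\varepsilon_{v,J}-\varepsilon_{v,J'}$. Then $\hat w$ is a nonnegative combination of the preimages of the tight rows and of the vectors $\pm g_{u,v}$ with $uv\in E^+$.

Take these vectors as the columns of a matrix, and delete the coordinates $(v,\delta(v)\cap E^+)$. Each column has at most two nonzero entries, all equal to $\pm1$. After the deletion, $g_{u,v}$ has two nonzero entries only if $uv$ is in the core. So, if the core is bipartite, negating the coordinates $(v,J)$ for all $v$ in one color class leaves no column with two equal nonzero entries.

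Proposition~\ref{prp:half} now gives a nonnegative $\mathbb D$-combination of the columns that agrees with $\hat w$ outside the deleted coordinates. The difference is a $\mathbb D$-combination of the nonzero vectors $\varepsilon_{v,\delta(v)}$. By Lemma~\ref{lem:tight}, $\Psi$ maps these vectors, and the vectors $g_{u,v}$ with $uv\in E^+$, to implicit rows up to sign. Applying $\Psi$ thus gives the required combination.
\end{proof}

For the converse we use the following lemma. Its second part is the known median property of stable matchings~\cite{GI,TS}.

\begin{lemma}\label{lem:median}
Suppose that $(G,\mathcal O)$ has a stable matching.
\begin{enumerate}[label=(\alph*)]
\item There is $\bar x\in\RG$ at which every free threshold equals $\frac12$.
\item For any three stable matchings, there is a stable matching at which every threshold takes the majority of its three values.
\end{enumerate}
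\end{lemma}
\begin{proof}
Let $\eta(t)$ be the value prescribed for the threshold $t$; in (a), a threshold that is constant on $\PG$ keeps its value. In both cases, $\eta$ satisfies every relation of the form $t=0$, $t\le1$, $t\le t'$, $t+t'=1$, or $t+t'\ge1$ that holds at all stable matchings. Set $x_e=\eta(t^+_{v,e})-\eta(t^-_{v,e})$ for an endpoint $v$ of $e$. The choice of endpoint does not matter: if $e$ is not stable, both choices give zero, and otherwise we use~\eqref{eq:thresholds} and Lemma~\ref{lem:tight}. By telescoping, $t(x)=\eta(t)$ for all $t$. Each inequality of~\eqref{sys:rothblum} is a relation of the above kind, so $x\in\RG$. In (b), $x$ is integer.
\end{proof}

The equivalence of (iii) and (iv) below, and their characterization by a bipartiteness condition, are due to~\cite{CDHZ}; see also~\cite{FG}.

\begin{corollary}\label{cor:equiv}
For every preference system, the following are equivalent:
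\begin{enumerate}[label=(\roman*),noitemsep]
\item the core is bipartite;
\item system~\eqref{sys:rothblum} is box-TDI;
\item system~\eqref{sys:rothblum} is TDI;
\item $\RG=\PG$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:system} gives (i)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(iv) is the theorem of Edmonds and Giles~\cite{EG}.

Assume (iv), so that $E^+$ is the set of stable edges. Write the point $\bar x$ of Lemma~\ref{lem:median} as a convex combination of stable matchings, and let $M$ have a positive coefficient. Every inequality of~\eqref{sys:rothblum} that is tight at $\bar x$ is tight at $M$. The edges between two free thresholds at $v$ vanish at $\bar x$. Hence all free thresholds at $v$ have a common value $\gamma(v)\in\{0,1\}$ at $M$.

Let $e=uv$ be in the core. If $u$ or $v$ has only one stable edge, then this edge is $e$, it lies in every stable matching, and it forms a component of the core. Otherwise, one of the two expressions for $x(\varphi(e))$ in~\eqref{eq:thresholds} is a sum of two free thresholds. This follows from the definition of the core if $e$ is not stable, and from Lemma~\ref{lem:tight} if it is. So $\bar x(\varphi(e))=1$, and therefore $\gamma(u)+\gamma(v)=1$. This proves (i).
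\end{proof}

\section{Box-TDIness of the stable matching polytope}

The polytope $\PG$ can be box-TDI even when~\eqref{sys:rothblum} does not describe it. We first give a necessary condition, and then an obstruction showing that the condition is not sufficient. The obstruction is used for both nearly bipartite graphs and dense graphs.

\subsection{A necessary condition}

\begin{theorem}\label{thm:necessary}
If $\PG$ is box-TDI, then the stable edges form a bipartite graph.
\end{theorem}
\begin{proof}
We may assume that $\PG\neq\emptyset$. Then $L=\lin(\PG)$ is regular. Call two free thresholds $t,t'$ equivalent if $t=t'$ on $\PG$ or $t=1-t'$ on $\PG$. Let $z_1,\dots,z_m$ represent the classes. On $L$, every threshold equals $0$ or some $\pm z_j$, so the map $z=(z_1,\dots,z_m)$ is injective on $L$.

We check that $z(L)=\mathbb R^m$, a standard fact for two-variable constraints (cf.~\cite{JP}). Fix $j$, and choose stable matchings $M,M'$ that differ in $z_j$ and in as few other $z_k$ as possible. Suppose that they also differ in $z_k$. As $z_j$ and $z_k$ are not equivalent, $(z_j,z_k)$ takes a third value at some stable matching $M''$. The majority of $M,M',M''$ agrees with one of $M,M'$ in $z_k$ but not in $z_j$, and agrees with both wherever they agree. This contradicts our choice. So $z(L)$ contains every unit vector.

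Call a stable edge $e$ \emph{inner} if $t^-_{v,e}$ and $t^+_{v,e}$ are both free at an endpoint $v$. By Lemma~\ref{lem:tight}, neither this property nor the two classes involved depend on $v$. Let $\Sigma$ be the multigraph on the classes in which each inner edge joins its two classes; loops are allowed. Consecutive free thresholds at a vertex differ by an edge that is inner or not stable. Hence all free thresholds at a vertex lie in one component of $\Sigma$.

Choose a spanning tree in each component of $\Sigma$, and let $L'$ be the set of vectors in $L$ that vanish on all tree edges. Then $L'$ has a basis with one vector $h^C$ for each component $C$, where $z_j(h^C)=\pm1$ on $C$ and $z_j(h^C)=0$ elsewhere. These vectors have disjoint supports. A vector of $L$ supported within the support of $h^C$ lies in $L'$, so $h^C$ has minimal support in $L$.

If $v$ has its free thresholds in $C$, then $h^C$ equals $\pm1$ on the best stable edge of $v$. On inner edges, its entries lie in $\{0,\pm2\}$. By Proposition~\ref{prp:regular}, $h^C$ vanishes on all inner edges. Consequently, at $\sum_C h^C$, all free thresholds at a vertex $v$ have a common value $\sigma(v)=\pm1$.

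Let $e=uv$ be a stable edge such that $u$ has another stable edge. One of $t^\pm_{u,e}$ is free, and it equals $1-t^\mp_{v,e}$ on $\PG$. Thus $\sigma(u)=-\sigma(v)$. The remaining stable edges are isolated, so the stable edges form a bipartite graph.
\end{proof}

In particular, if every edge is stable, then $\PG$ is box-TDI if and only if $G$ is bipartite.

\subsection{An obstruction}

A \emph{constraint system} $\Phi$ has finitely many variables $z_p$, two distinguished indices $r\ne s$, and constraints of the forms $z_p\le z_q$ and $z_p+z_q\le1$ with $p\neq q$. Its \emph{solutions} are the $\{0,1\}$-vectors satisfying these constraints and $z_s\le z_r$. We require that each pair of indices has at most one constraint, that $\{r,s\}$ has none, and that each constraint is strict at some solution. Let $Q(\Phi)$ be the convex hull of the solutions, and set
\[
\widehat Q(\Phi)=\{(z,\,z_r-z_s):z\in Q(\Phi)\}.
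\]
For a face $F$ of $Q(\Phi)$, let $\widehat F$ be the corresponding face of $\widehat Q(\Phi)$.

We encode variables by even cycles, a standard device in the spirit of~\cite{Feder}. A \emph{switch} is an even cycle, properly colored black and white, with perfect matchings $M_0$ and $M_1$. Black vertices rank their $M_0$-edge first and their $M_1$-edge last, and white vertices do the opposite. In a switch for $p$, the matching $M_i$ encodes $z_p=i$, and all vertices are \emph{ports} of $p$.

A \emph{double switch} also has a chord from a black vertex to a white one. Its three perfect matchings are $M_0$, the one containing the chord, and $M_1$. They encode $(z_r,z_s)=(0,0)$, $(1,0)$, and $(1,1)$. The ends of the chord cut the cycle into two paths. The internal vertices of the path whose end edges lie in $M_0$ are the ports of $r$, and those of the other path are the ports of $s$. In both gadgets, a port of $p$ is matched by its $M_{z_p}$-edge.

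A \emph{model} of $\Phi$ consists of a double switch for $r,s$ and a switch for every other index, all vertex-disjoint, together with one \emph{link} for each constraint. The link of $z_p\le z_q$ is an edge from a black port of $p$ to a white port of $q$. The link of $z_p+z_q\le1$ joins black ports of $p$ and $q$. Links and the chord are ranked arbitrarily between the two cycle edges at their ends.

\begin{lemma}\label{lem:model}
The stable matchings of a model of $\Phi$ are perfect, and their convex hull is a copy of $\widehat Q(\Phi)$.
\end{lemma}
\begin{proof}
Each $\{0,1\}$-vector $z$ with $z_s\le z_r$ encodes a perfect matching $M(z)$ without links, and all such matchings arise in this way. A cycle edge is ranked last at one end, so $M(z)$ dominates it. If the chord is not in $M(z)$, one of its ends has its first choice. A black port of $p$ prefers $M(z)$ to its links exactly when $z_p=0$, and a white port exactly when $z_p=1$. So a link is dominated exactly when its constraint holds, and it is dominated twice when the constraint is strict.

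Thus $M(z)$ is stable if and only if $z$ is a solution. By Lemma~\ref{lem:tight}, no link is stable and all stable matchings are perfect, so there are no other stable matchings. Finally, the coordinate of a cycle edge at a port of $p$ is $z_p$ or $1-z_p$, and the coordinate of the chord is $z_r-z_s$.
\end{proof}

Let $\Phi_0$ have variables $z_1,\dots,z_5$, distinguished indices $(r,s)=(1,3)$, and constraints
\[
z_3\le z_2,\quad z_2\le z_1,\quad z_4\le z_1,\quad z_3\le z_5,\quad z_4\le z_5,\quad z_2+z_4\le1.
\]
Its solutions are exactly the integer solutions of
\begin{equation}\label{sys:gadget}
0\le z_i\le1\ \ (1\le i\le5),\qquad z_3\le z_2\le z_1,\qquad z_2+z_4\le z_1,\qquad z_3+z_4\le z_5.
\end{equation}
Consider the substitution
\begin{equation}\label{eq:potentials}
z_1=\pi_2-\pi_1,\quad z_2=\pi_2-\pi_0,\quad z_3=\pi_3-\pi_0,\quad z_4=\pi_0-\pi_4,\quad z_5=\pi_3-\pi_5.
\end{equation}
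It turns every row of~\eqref{sys:gadget} into a difference of potentials, since
\begin{equation}\label{eq:rows}
\begin{aligned}
z_1-z_2&=\pi_0-\pi_1,&\qquad z_1-z_2-z_4&=\pi_4-\pi_1,\\
z_2-z_3&=\pi_2-\pi_3,& z_5-z_3-z_4&=\pi_4-\pi_5.
\end{aligned}
\end{equation}
With $\pi_0=0$, the substitution is unimodular. Hence~\eqref{sys:gadget} defines an integral polytope, which is $Q(\Phi_0)$. It contains the point
\[
z^\circ=\left(\tfrac34,\tfrac12,\tfrac14,\tfrac14,\tfrac12\right).
\]
Each of the six constraints of $\Phi_0$ is strict at $z^\circ$, and thus at some solution, as required.

\begin{lemma}\label{lem:obstruction}
The polytope $\widehat Q(\Phi_0)$ is not box-TDI.
\end{lemma}
\begin{proof}
Let $F$ be the smallest face of $Q(\Phi_0)$ containing $z^\circ$. Only the last two inequalities of~\eqref{sys:gadget} are tight at $z^\circ$, so
\[
\lin(\widehat F)=\{(h,\,h_1-h_3):h_2+h_4=h_1,\ h_3+h_4=h_5\}.
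\]
The vectors of this space with $h_2=h_5=0$ are the multiples of $(1,0,-1,1,0,2)$. This vector therefore has minimal support, and the space is not regular by Proposition~\ref{prp:regular}.
\end{proof}

The smallest models of $\Phi_0$ have $18$ vertices. Deleting the link of $z_2+z_4\le1$, which is not a stable edge, makes them bipartite.

\subsection{The nearly bipartite case}

\begin{theorem}\label{thm:two}
If $G-v$ is bipartite for some vertex $v$, and every vertex has at most two stable edges, then $\PG$ is box-TDI.
\end{theorem}
\begin{proof}
Assume that $\PG\ne\emptyset$, and color $G-v$ black and white. For each $u\ne v$ with two stable edges, let $z_u$ be the coordinate of the worse one if $u$ is black, and of the better one if $u$ is white. Then $\PG$ is a copy of its projection $Q$ onto these coordinates. On $\PG$, a free threshold at $u\neq v$ equals $1-z_u$ if $u$ is black and $z_u$ if $u$ is white.

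Fix a stable edge at $v$, if there is one. A $\{0,1\}$-vector $z$ then selects one stable edge at every vertex that has one. We obtain a stable matching exactly when the selections agree at both ends of each edge and dominate all edges. For an edge with at most one variable at its ends, these conditions involve only that variable. Consider an edge $uw$ with variables at both ends, where $u$ is black. If it is stable, it is the better edge at one end and the worse edge at the other by Lemma~\ref{lem:tight}, so agreement means $z_u=z_w$. By~\eqref{eq:thresholds}, domination of $uw$ either means $z_u\le z_w$ or involves at most one variable.

Thus $Q$ is the convex hull of at most two polytopes, each defined by $0\le z\le1$, inequalities $z_u\le z_w$, and equations fixing variables to $0$ or $1$. As for order polytopes~\cite{Stanley,BL}, the affine hull of a nonempty face of such a polytope is given by a partition of the indices: $z$ is constant on each block, and two possibly empty blocks are fixed to $0$ and to $1$.

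A nonempty face $F$ of $Q$ is the convex hull of two such faces $F_1,F_2$, possibly equal. Let $B_i(u)$ be the block of $u$ for $F_i$, and let $y_i$ be the incidence vector of the block fixed to $1$. Then
\[
\lin(F)=\lin(F_1)+\lin(F_2)+\mathbb R(y_1-y_2).
\]
Give each block of each partition its own potential. Require the two blocks fixed to $0$ to have equal potentials, and likewise the two blocks fixed to $1$. Then $\lin(F)$ is the set of vectors $(\pi_{B_1(u)}-\pi_{B_2(u)})_u$. This is a tension space, and Theorem~\ref{thm:CGR} applies.
\end{proof}

\begin{theorem}\label{thm:hard}
Deciding whether $\PG$ is box-TDI is coNP-complete for graphs that become bipartite after deleting one vertex. This remains true if $G$ becomes bipartite after deleting one edge, two vertices have three stable edges, and all others have at most two.
\end{theorem}
\begin{proof}
\emph{Membership in coNP.} Let $G-v$ be bipartite. Consider the face of $\RG$ on which $x_{vw}=1$, for an edge $vw$. Up to constant coordinates, it is the face of the stable matching polytope of $G-v-w$ on which certain thresholds equal $1$, so it is integral. The same holds for the face $x(\delta(v))=0$, using $G-v$. Thus $\PG$ is the convex hull of at most $|V|$ explicitly described polytopes.

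Every nonempty face $F$ of a $\{0,1\}$-polytope is the set of maximizers of an integer objective of polynomial size. Given this objective, linear programming over the above polytopes yields a basis of $\lin(F)$. Put the basis in a form containing an identity submatrix. The space is regular exactly when this matrix is totally unimodular, which can be tested in polynomial time~\cite[Chapters~19--20]{Schrijver}. So a face violating Theorem~\ref{thm:CGR} has a polynomial certificate.

\smallskip
\emph{The construction.} Let $\psi$ be a formula in conjunctive normal form, and let $\Omega$ be its set of occurrences of literals. By adding tautologies, assume that every literal occurs. We form the usual variable and clause networks as two node-disjoint multigraphs, both with edge set $\Omega$. The multigraph $\Gamma$ runs from a node $r$ to the node $1$. It is a series of pairs of parallel paths, one pair for each variable, formed by its positive and by its negative occurrences. The multigraph $\Gamma'$ runs from a node $s$ to the node $3$. It is a series of bundles of parallel edges, one bundle for each clause, formed by the occurrences in that clause. An $r$--$1$ path in $\Gamma$ selects the false literals of an assignment. Hence $\psi$ is satisfiable if and only if
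\begin{equation}\label{eq:paths}
\text{some $r$--$1$ path of $\Gamma$ and some $s$--$3$ path of $\Gamma'$ use disjoint subsets of $\Omega$.}
\end{equation}

Let $H=V(\Gamma)\cup V(\Gamma')\cup\Omega\cup\{2\}$. The system $\Phi$ has index set $H\cup\{4,5\}$, and its distinguished indices are the new nodes $r,s$. It has the six constraints of $\Phi_0$ and the \emph{order constraints}
\[
\begin{array}{ll}
z_q\le z_2\le z_p & (p\in V(\Gamma),\ q\in V(\Gamma')),\\
z_q\le z_\omega\le z_p & (\omega\in\Omega,\ p\text{ an end of $\omega$ in $\Gamma$},\ q\text{ an end of $\omega$ in $\Gamma'$}).
\end{array}
\]
The order constraints include $z_3\le z_2\le z_1$, and they imply $z_s\le z_r$.

We claim that $Q(\Phi)$ is described by~\eqref{sys:gadget}, the order constraints, and $0\le z\le1$. The argument is the gluing used by Chv\'atal~\cite{Chvatal} for clique cutsets. Let $z$ satisfy these inequalities. Its restriction to $\{1,\dots,5\}$ is the mean of a random solution of $\Phi_0$. Its restriction to $H$ is the mean of a random $\{0,1\}$-solution of the order constraints. In both, the coordinates $1,2,3$ take values among the affinely independent vectors $000,100,110,111$, so they have the same distribution. We can therefore couple the two random vectors to agree on these coordinates, which proves the claim.

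Extend $z^\circ$ by the values $\frac34$ on $V(\Gamma)$, $\frac14$ on $V(\Gamma')$, and $\frac12$ on $\Omega$. This point lies in $Q(\Phi)$ and satisfies every constraint of $\Phi$ strictly, so Lemma~\ref{lem:model} applies. Take a model built from $4$-cycles and one $6$-cycle with a chord. It has polynomial size, only one link joins vertices of the same color, and only the ends of the chord have three stable edges. It remains to prove that $\widehat Q(\Phi)$ is box-TDI if and only if $\psi$ is unsatisfiable.

\smallskip
\emph{The faces.} Let $z^*$ lie in the relative interior of a face $F$ of $Q(\Phi)$. The order constraints tight at $z^*$ form a graph on $H$, whose components we call \emph{blocks}. The vector $z^*$ is constant on each block. A block is \emph{loose} if it avoids $\{1,2,3\}$ and its value is neither $0$ nor $1$. A vector $h$ lies in $\lin(F)$ exactly when:
\begin{enumerate}[label=(F\arabic*),noitemsep]
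\item it satisfies the homogeneous equations of the rows of~\eqref{sys:gadget} that are tight at $z^*$;
\item it is constant on each block, and zero on each block of value $0$ or $1$.
\end{enumerate}
Any equation that (F2) imposes on $h_1,h_2,h_3$ follows from (F1), because~\eqref{sys:gadget} contains the bounds and $z_3\le z_2\le z_1$. So $\lin(F)$ is parametrized by a solution $(h_1,\dots,h_5)$ of (F1) and one arbitrary value for each loose block. On every other block, $h$ equals one of $0,h_1,h_2,h_3$.

\smallskip
\emph{If $\psi$ is satisfiable,} take paths as in~\eqref{eq:paths}. Let $z^*$ extend $z^\circ$ by $\frac34$ on $V(\Gamma)$ and on the edges of the first path, and by $\frac14$ on $V(\Gamma')$ and on the rest of $\Omega$. Let $F$ be the smallest face containing $z^*$. Then $r$ lies in the block of $1$, and $s$ in the block of $3$. As in Lemma~\ref{lem:obstruction}, the vectors of $\lin(\widehat F)$ that vanish on $2$, on $5$, and on the loose blocks form a line. It is spanned by a vector with $h_1=1$ and $h_r-h_s=2$. Hence $\widehat Q(\Phi)$ is not box-TDI.

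\smallskip
\emph{If $\psi$ is unsatisfiable,} we show that every $\lin(\widehat F)$ is a tension space. Write $h_1,\dots,h_5$ as in~\eqref{eq:potentials}. By~\eqref{eq:rows}, (F1) consists of equalities between potentials. Process the loose blocks in any order, writing the value of a block $B$ as $\pi_B-\pi_j$, where $\pi_B$ is new and $\pi_j$ is any earlier potential. We must arrange that $h_r-h_s$ is also a difference of potentials.

This is clear if $r$ and $s$ lie in the same block. Suppose that they do not, and that one of their blocks is loose, say the block $B$ of $r$. Process $B$ last. If $h_s=\pi_i-\pi_j$, write $h_r=\pi_B-\pi_j$, so that $h_r-h_s=\pi_B-\pi_i$.

Suppose that neither block is loose. Then $h_r$ and $h_s$ are among $0,h_1,h_2,h_3$. By~\eqref{eq:potentials} and~\eqref{eq:rows}, we are done unless the two blocks are those of $1$ and $3$. If $z^*_1=z^*_2$ or $z^*_2=z^*_3$, then $h_1-h_3$ equals $h_2-h_3$ or $h_1-h_2$, and we are done again. So let $z^*_1>z^*_2>z^*_3$. As $z^*_r\ge z^*_2\ge z^*_s$, the block of $1$ contains $r$, and the block of $3$ contains $s$. The first block has value above $z^*_2$, so it lies in $V(\Gamma)\cup\Omega$. Being connected, it contains an $r$--$1$ path of $\Gamma$. Likewise, the second contains an $s$--$3$ path of $\Gamma'$. The blocks are disjoint, so~\eqref{eq:paths} holds, a contradiction.
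\end{proof}

\subsection{The dense case}

Call $G$ \emph{universally box-TDI} if $\PG$ is box-TDI for every choice of $\mathcal O$.

\begin{lemma}\label{lem:subgraph}
If $G$ has a model $G_0$ of $\Phi_0$ as a subgraph, then $G$ is not universally box-TDI.
\end{lemma}
\begin{proof}
Keep the preferences of $G_0$, and let its vertices rank all other edges below the edges of $G_0$. Take a maximal matching $N$ of $G-V(G_0)$ and rank its edges first at both ends. The stable matchings of $G_0$ cover $V(G_0)$. Hence, for $M\subseteq E(G_0)$, the set $M\cup N$ is a stable matching of $G$ exactly when $M$ is a stable matching of $G_0$. The face of $\PG$ on which $x=\chi^N$ outside $E(G_0)$ is therefore a copy of $\widehat Q(\Phi_0)$. Apply Lemma~\ref{lem:obstruction}.
\end{proof}

We use three results from graph theory. Disjoint paths are vertex-disjoint.
\begin{itemize}
\item A graph of average degree at least $4k$ has a $k$-connected subgraph (Mader~\cite{Mader}).
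\item In a $10k$-connected graph, any $k$ disjoint pairs of vertices can be joined by disjoint paths (Thomas and Wollan~\cite{TW}).
\item For $S\subseteq V$, either there are $k$ disjoint paths of odd length with both ends in $S$, or a set of at most $2k-2$ vertices meets all such paths (Geelen, Gerards, Reed, Seymour, and Vetta~\cite{GGRSV}).
\end{itemize}

Let $K$ be a connected bipartite subgraph of $G$, colored black and white. An \emph{ear} of $K$ is a path of $G$ with distinct ends in $K$ and with no edge or internal vertex in $K$. It is \emph{balanced} if the coloring of $K$ extends to a proper coloring of the ear, and \emph{unbalanced} otherwise.

\begin{lemma}\label{lem:ears}
Let $G$ be $5$-connected and nonbipartite, and let $K$ be a $10$-connected bipartite subgraph. There is a graph $K'$, obtained by deleting at most three vertices from $K$, with two disjoint ears $R_1,R_2$ such that one of the following holds:
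\begin{enumerate}[label=(\Alph*)]
\item both ears are unbalanced;
\item both ears are balanced, and an edge of $G$ joins an internal vertex of $R_1$ to an internal vertex of $R_2$ of the same color.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be a color class of $K$. Every odd path with both ends in $S$ contains an unbalanced ear, so two disjoint such paths give (A). We may thus assume that a set $X$ with $|X|\le2$ meets all of them. Then $G-X$ is bipartite. Otherwise, two disjoint paths in $G-X$ from $S\setminus X$ to an odd cycle, together with a suitable arc of the cycle, would form such a path avoiding $X$.

In each case below, $K'$ is connected and lies in the bipartite graph under consideration, so we may take their colorings to agree. Paths to $K'$ end at their first vertex in $K'$. A \emph{twin} of a vertex is a new vertex with the same neighbors. Adding a twin preserves $4$-connectivity.

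\emph{Case 1: $G-u$ is bipartite for some vertex $u$.} Then $u$ has two neighbors $p,q$ of one color and a neighbor $v$ of the other. Let $K'=K-\{u,v\}$. Add a twin $v'$ of $v$ to the $4$-connected graph $G-u$, and take four disjoint paths from $\{p,q,v,v'\}$ to $K'$. Join the first two through $u$, and the last two by identifying $v'$ with $v$. We obtain disjoint balanced ears in which $u$ and $v$ have the same color. So (B) holds.

\emph{Case 2: there is no such vertex.} Then $X=\{u,v\}$, and each of $u,v$ has neighbors of both colors in $G-X$. Let $N_1,N_2$ be the sets of black and of white neighbors of $u$ in $G-X$, and let $N_3,N_4$ be those of $v$. Add to $G-X$ four sources, the $i$th adjacent to $N_i$. If there are four disjoint paths from the sources to $K-X$, they yield disjoint unbalanced ears through $u$ and $v$, and (A) holds.

Otherwise, by Menger's theorem, a set $Y$ of at most three vertices separates the sources from $K-X$. If $Y$ contained neither source of $u$, then $(Y\cap V)\cup\{v\}$ would disconnect $G$, contrary to $5$-connectivity. So $Y$ contains a source of $u$ and, symmetrically, a source of $v$. Thus $|Y\cap V|\le1$, and $G-X-Y$ is connected. Every set $N_i$ whose source is outside $Y$ must therefore lie in $Y$. Since these sets are nonempty, $Y$ consists of exactly two sources and a vertex $w$. Moreover, $w$ is the only neighbor of $u$, and the only neighbor of $v$, in its color class.

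Give $u$ and $v$ the color of $w$. The only possible monochromatic edge of $G-w$ is $uv$, and it exists because we are not in Case 1. Let $K'=K-\{u,v,w\}$. Add twins $u',v'$ to the $4$-connected graph $G-w$, and take four disjoint paths from $\{u,u',v,v'\}$ to $K'$. No path uses an edge between two of these four vertices. Identifying the twins thus gives two balanced ears satisfying (B).
\end{proof}

\begin{theorem}\label{thm:dense}
A $5$-connected graph of average degree at least $1500$ is universally box-TDI if and only if it is bipartite.
\end{theorem}
\begin{proof}
Bipartite graphs are universally box-TDI by~\cite{BL} or Theorem~\ref{thm:system}. Let $G$ be nonbipartite. It has a spanning bipartite subgraph with at least half of its edges, and hence a $187$-connected bipartite subgraph $K$. Take $K',R_1,R_2$ from Lemma~\ref{lem:ears}. Then $K'$ is $184$-connected. We find a model of $\Phi_0$, which suffices by Lemma~\ref{lem:subgraph}.

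Let $Z\subseteq V(K')$ have at most $18$ vertices, and list at most $16$ pairs of distinct vertices of $Z$, with repetitions allowed. The pairs can be joined in $K'$ by paths of length at least three whose interiors are disjoint from each other and from $Z$. Indeed, choose distinct neighbors outside $Z$ for the at most $32$ path ends, and join them in the $166$-connected graph $K'-Z$.

In case (B), let $uv$ be the given edge, with $u\in R_1$ and $v\in R_2$, and name the colors so that $u,v$ are black. In case (A), let $uv$ be an edge of $K'$ disjoint from the ears, with $u$ white and $v$ black. Choose six disjoint edges of $K'$ that avoid the ears, $u$, and $v$. One will be the chord. The others will be the links of the five constraints $z_p\le z_q$ of $\Phi_0$. Call the black end of such a link a terminal of $p$, and its white end a terminal of $q$. Each index has exactly two terminals. Form four disjoint cycles that traverse the following objects in the given cyclic order:
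\begin{itemize}[noitemsep]
\item $C_{13}$: one end of the chord, the terminals of $1$, the other end, the terminals of $3$;
\item $C_5$: the terminals of $5$;
\item $C_2$: the terminals of $2$, followed by $R_1,u,R_2$ in case (A) and by $R_1$ in case (B);
\item $C_4$: the terminals of $4$, followed by $v$ in case (A) and by $R_2$ in case (B).
\end{itemize}
This needs at most $6+2+5+3=16$ paths in $K'$ between at most $18$ vertices, so the cycles exist.

In case (B), the coloring of $K'$ extends properly to all four cycles. In case (A), this is true except for $C_2$. That cycle contains two unbalanced ears, so it is even, and we color it properly by reversing the colors on the segment between the ears that contains $u$. In both cases, the terminals keep their colors and $u,v$ are black. Take $C_{13}$ with its chord as the double switch, naming $M_0$ so that the terminals of $1$ are ports of $r=1$. Take $C_2,C_4,C_5$ as switches and $uv$ as the link of $z_2+z_4\le1$. This is a model of $\Phi_0$.
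\end{proof}

\begin{proposition}\label{prp:four}
There are $4$-connected nonbipartite graphs of arbitrarily large average degree that are universally box-TDI.
\end{proposition}
\begin{proof}
Take $K_{n,n}$ with $n\ge4$, and a disjoint wheel with hub $v$ and rim $p_1w_1p_2w_2$. Add a matching from the rim to $K_{n,n}$ that joins $p_1,p_2$ to one side and $w_1,w_2$ to the other. In the resulting graph $G$, each wheel vertex has four paths to $K_{n,n}$ that share only their first vertex. So $G$ is $4$-connected. It contains a triangle, and its average degree tends to infinity with $n$.

Fix preferences that admit a stable matching. The graph $G-v$ is bipartite, and all stable matchings cover the same vertices. Counting the covered vertices in each color class shows that all stable partners of $v$ have the same color. By symmetry, assume that $vw_1$ and $vw_2$ are not stable.

Let $e=vw$ be one of these two edges, and set $t=t^-_{v,e}$ and $t'=t^-_{w,e}$. Then $t+t'\ge1$ on $\PG$. We claim that $t$ or $t'$ is identically $1$ on $\PG$. Otherwise both are free, so $e$ lies between two consecutive stable edges at each end. At $v$, these are $vp_1$ and $vp_2$. At $w$, one of them is some $wp_i$, since $w$ has only one neighbor outside the wheel. By~\eqref{eq:thresholds} and Lemma~\ref{lem:tight}, applied to $vp_i$ and $wp_i$, both $1-t$ and $1-t'$ agree on $\PG$ with thresholds at $p_i$. Hence $t\le t'$ on $\PG$ or $t'\le t$ on $\PG$. The larger one equals $1$ at every stable matching, a contradiction.

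Thus, up to zero coordinates, $\PG$ is the face of the stable matching polytope of $G-\{vw_1,vw_2\}$ on which two thresholds equal $1$. This graph is bipartite, so $\PG$ is box-TDI.
\end{proof}

\section{Concluding remarks}
For Rothblum's system on simple graphs, box-TDIness is equivalent to integrality and can be tested in polynomial time. For the stable matching polytope, adding a single edge to a bipartite graph already makes recognition coNP-complete. Two questions remain. We have not classified the universally box-TDI graphs of low connectivity or low average degree, and we made no attempt to optimize the constant $1500$. Also, our proof of membership in coNP relies on optimizing over $\PG$, so we do not know whether recognition belongs to coNP for arbitrary graphs.

\subsection*{Acknowledgment of AI usage}
This paper, including its proofs, was produced by an AI system.

\begin{thebibliography}{99}
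\bibitem{AR} H.~G. Abeledo and U.~G. Rothblum. Stable matchings and linear inequalities. \emph{Discrete Applied Mathematics}, 54:1--27, 1994.
\bibitem{BL} M.~Barbato and E.~Lancini. The stable marriage polytope is box-totally dual integral. arXiv:2610.12720, 2026.
\bibitem{CDHZ} X.~Chen, G.~Ding, X.~Hu, and W.~Zang. The maximum-weight stable matching problem: duality and efficiency. \emph{SIAM Journal on Discrete Mathematics}, 26:1346--1360, 2012.
\bibitem{CGLPW} P.~Chervet, R.~Grappe, M.~Lacroix, F.~Pisanu, and R.~Wolfler Calvo. Hard problems on box-totally dual integral polyhedra. \emph{Discrete Optimization}, 50:100810, 2023.
\bibitem{CGR} P.~Chervet, R.~Grappe, and L.-H. Robert. Box-total dual integrality, box-integrality, and equimodular matrices. \emph{Mathematical Programming}, 188:319--349, 2021.
\bibitem{Chvatal} V.~Chv\'atal. On certain polytopes associated with graphs. \emph{Journal of Combinatorial Theory, Series B}, 18:138--154, 1975.
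\bibitem{DFZ} G.~Ding, L.~Feng, and W.~Zang. The complexity of recognizing linear systems with certain integrality properties. \emph{Mathematical Programming}, 114:321--334, 2008.
\bibitem{DTZ} G.~Ding, L.~Tan, and W.~Zang. When is the matching polytope box-totally dual integral? \emph{Mathematics of Operations Research}, 43:64--99, 2018.
\bibitem{EG} J.~Edmonds and R.~Giles. A min-max relation for submodular functions on graphs. \emph{Annals of Discrete Mathematics}, 1:185--204, 1977.
\bibitem{FG} L.~Farczadi and N.~Guri\v{c}anov\'a. The weighted stable matching problem. arXiv:1703.09083, 2017.
\bibitem{Feder} T.~Feder. A new fixed point approach for stable networks and stable marriages. \emph{Journal of Computer and System Sciences}, 45:233--284, 1992.
\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69:9--15, 1962.
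\bibitem{GGRSV} J.~Geelen, B.~Gerards, B.~Reed, P.~Seymour, and A.~Vetta. On the odd-minor variant of Hadwiger's conjecture. \emph{Journal of Combinatorial Theory, Series B}, 99:20--29, 2009.
\bibitem{GLP} R.~Grappe, M.~Lacroix, and F.~Pisanu. On strong integrality properties of the perfect matching polytope. \emph{Discrete Mathematics}, 350:115412, 2027.
\bibitem{GI} D.~Gusfield and R.~W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\bibitem{Irving} R.~W. Irving. An efficient algorithm for the ``stable roommates'' problem. \emph{Journal of Algorithms}, 6:577--595, 1985.
\bibitem{JP} E.~L. Johnson and M.~W. Padberg. Degree-two inequalities, clique facets, and biperfect graphs. \emph{Annals of Discrete Mathematics}, 16:169--187, 1982.
\bibitem{KP} T.~Kir\'aly and J.~Pap. Total dual integrality of Rothblum's description of the stable-marriage polyhedron. \emph{Mathematics of Operations Research}, 33:283--290, 2008.
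\bibitem{Mader} W.~Mader. Existenz $n$-fach zusammenh\"angender Teilgraphen in Graphen gen\"ugend gro{\ss}er Kantendichte. \emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 37:86--97, 1972.
\bibitem{Rothblum} U.~G. Rothblum. Characterization of stable matchings as extreme points of a polytope. \emph{Mathematical Programming}, 54:57--67, 1992.
\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{Stanley} R.~P. Stanley. Two poset polytopes. \emph{Discrete \& Computational Geometry}, 1:9--23, 1986.
\bibitem{TS} C.-P. Teo and J.~Sethuraman. The geometry of fractional stable matchings and its applications. \emph{Mathematics of Operations Research}, 23:874--891, 1998.
\bibitem{TW} R.~Thomas and P.~Wollan. An improved linear edge bound for graph linkages. \emph{European Journal of Combinatorics}, 26:309--324, 2005.
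\bibitem{Tutte} W.~T. Tutte. A class of Abelian groups. \emph{Canadian Journal of Mathematics}, 8:13--28, 1956.
\bibitem{VV} J.~H. Vande Vate. Linear programming brings marital bliss. \emph{Operations Research Letters}, 8:147--153, 1989.
\bibitem{Xiao} H.~Xiao. Kernels in line multigraphs and stable matchings: hereditary integrality and total dual integrality. arXiv:2612.32165, 2026.
\end{thebibliography}
\end{document}
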